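# Riemannian Adaptivity Without Coordinates: Optimal Second-Order Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian AMSGRAD and ADAGRAD adapt across the factors of a product manifold, but inside a factor their regret bounds depend only on the norms of the gradients. We give an intrinsic method that also adapts inside each factor. With one gradient per round, a hyperbolic factor of dimension $k$, diameter $D$ and curvature constant $\zeta$ contributes to the regret against $u$ at most

$$\min\Big\{D\sqrt{\zeta\textstyle\sum_t\|g_t\|^2},\ \sqrt{k(\zeta+\log T)\textstyle\sum_t\langle g_t,\log_{x_t}u\rangle^2}\Big\},$$

up to absolute constants and an additive term logarithmic in $T$. The first expression is the known bound. The second adapts to all moving frames at once, and holds on arbitrary manifolds with a metric entropy in place of $k(\zeta+\log T)$. Both are optimal among deterministic methods. In variable curvature our first expression acquires a factor $\sqrt k$. We prove that this factor is unavoidable, even for curvature in $[-2,-1/2]$, and that a second gradient per round removes it.

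## 1 Introduction

Adaptive gradient methods come with guarantees that improve when the data are easy. In Euclidean space, the strongest such guarantees depend on the directions of the gradients as well as on their lengths. Examples are those of ADAGRAD (Duchi et al., 2011) and METAGRAD (van Erven & Koolen, 2016).

Bécigneul & Ganea (2019) carried ADAGRAD and AMSGRAD over to products of Riemannian manifolds by giving each factor its own learning rate. They also described an obstacle to going further: a manifold has no preferred frame, and holonomy rotates any frame transported along the iterates. Their main theorem therefore treats each factor as a single coordinate. To our knowledge, no later regret bound adapts to gradient directions inside a curved factor.

**Our contributions.** We ***(i)*** prove a regret bound that adapts both across and inside the factors, with no curvature assumption (Theorem 1). Up to an absolute constant and a vanishing additive term, it is never worse than the bound of Bécigneul & Ganea. This takes one gradient per round on hyperbolic and Euclidean factors, and two in general. The new bound can be of order $\log T$ where theirs is of order $\sqrt T$. We then ***(ii)*** give a lower bound for every compact convex domain in a Hadamard manifold, which matches on hyperbolic balls (Theorem 3). Finally, we ***(iii)*** show that with one gradient, adaptivity inside a manifold of variable curvature can cost a factor $\sqrt{\dim}$ in worst-case regret (Theorem 4).

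**Scope.** These results concern regret, not running time. Our method keeps weights on a net of each factor. Their number is linear in the number of factors, but exponential in the dimension of a factor and in its curvature constant.

## 2 Preliminaries and notations

### 2.1 Differential geometry

**Convex sets.** Let $\mathcal M$ be a complete Riemannian manifold with distance $d$. We call $\mathcal X\subset\mathcal M$ *geodesically convex* if any $x,y\in\mathcal X$ are joined by a unique minimizing geodesic $[0,1]\to\mathcal M$, and this geodesic lies in $\mathcal X$. Its initial velocity is $\log_xy$. When $\mathcal X$ is compact, uniqueness makes $\log$ continuous on $\mathcal X\times\mathcal X$. A *Hadamard* manifold is complete, simply connected and nonpositively curved.

**Metric entropy.** For such a compact $\mathcal X$, of diameter at most $D$, put

$$\varrho(u,v):=\max_{x\in\mathcal X}\|\log_xu-\log_xv\|\le 2D .$$

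On a Hadamard manifold $\log_x$ is 1-Lipschitz, so $\varrho=d$. A set is *$\delta$-separated* if its points are at pairwise $\varrho$-distance greater than $\delta$. Let $N(\delta)$ be the largest size of a $\delta$-separated subset of $\mathcal X$, which is finite by compactness. Every point of $\mathcal X$ lies within $\delta$ of any maximal $\delta$-separated subset.

**Curvature constant.** If the sectional curvature is at least $\kappa\le0$, we follow Zhang & Sra (2016) and write $\zeta:=D\sqrt{|\kappa|}\coth(D\sqrt{|\kappa|})$, with $\zeta=1$ for $\kappa=0$.

### 2.2 Riemannian online optimization

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ lie in a product $\mathcal M_1\times\dots\times\mathcal M_n$. In round $t$, a method plays $x_t\in\mathcal X$ and receives $g_t=\operatorname{grad}f_t(x_t)$, with components $g_t^i$. A *one-gradient method* chooses $x_t$ from the values $f_s(x_s)$ and gradients $g_s$ with $s<t$. Its regret is

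$$R_T(u):=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad R_T:=\max_{u\in\mathcal X}R_T(u).$$

For $y\in\mathcal X_i$ define

$$r_t^i(y):=-\langle g_t^i,\log_{x_t^i}y\rangle,\qquad L_i(y):=\sum_t r_t^i(y),\qquad V_i(y):=\sum_t r_t^i(y)^2,\qquad S_i:=\sum_t\|g_t^i\|^2 .$$

Geodesic convexity of $f_t$ gives

$$f_t(x_t)-f_t(u)\le\sum_i r_t^i(u^i),\qquad\text{hence}\qquad R_T(u)\le\sum_iL_i(u^i).\tag{1}$$

### 2.3 RAMSGRAD and RADAGRAD

For factors of diameter at most $D$, Theorem 1 of Bécigneul & Ganea (2019) bounds the regret of RAMSGRAD by

$$\sum_i\left[\frac{D^2\sqrt{T\hat v^i_T}}{2\alpha(1-\beta_1)}+\frac{D^2}{2(1-\beta_1)}\sum_t\frac{\beta_{1t}\sqrt{\hat v_t^i}}{\alpha_t}+\frac{\alpha(\zeta_i+1)\sqrt{(1+\log T)S_i}}{2(1-\beta_1)^2(1-\gamma)\sqrt{1-\beta_2}}\right].$$

Here $\hat v_t^i$ is the running maximum of $v_t^i=\beta_2v_{t-1}^i+(1-\beta_2)\|g_t^i\|^2$, the step size is $\alpha_t=\alpha/\sqrt t$, and $\beta_{1t}\le\beta_1$, $\gamma=\beta_1/\sqrt{\beta_2}<1$. We have $T\hat v_T^i\ge\sum_tv_t^i\ge(1-\beta_2)S_i$. By the AM–GM inequality, for every tuning this bound is at least $(1+\log T)^{1/4}$ times

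$$\sum_iD\sqrt{\zeta_iS_i}.\tag{2}$$

Their bound for RADAGRAD is of order (2) when its step is tuned for each factor. We therefore take (2) as the benchmark.

## 3 Adaptive schemes inside a manifold

### 3.1 A frame-free target

Consider one factor and drop its index. Choose any orthonormal frames at $x_1,\dots,x_T$, even in hindsight. Minkowski's inequality gives

$$\sqrt{V(u)}\le\sum_j\ \max_t|(\log_{x_t}u)_j|\ \sqrt{\textstyle\sum_t (g_t)_j^2}.$$

The right-hand side is the ADAGRAD expression in those frames. Likewise, for any positive definite preconditioners $A_t$ on the tangent spaces,

$$V(u)\le\max_t\|\log_{x_t}u\|_{A_t}^2\sum_t\|g_t\|^2_{A_t^{-1}}.$$

A regret bound proportional to $\sqrt{V(u)}$ thus adapts to all frames and preconditioners without selecting any. In Euclidean space, this is the guarantee of METAGRAD.

The Euclidean argument does not carry over. It passes the linear function $r_t$ to several subroutines located at different points. On a curved manifold $r_t$ is in general neither convex nor concave, so those subroutines lose their guarantees.

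### 3.2 Adaptivity is possible through barycenters

The function $r_t$ does act linearly on measures. Let $\mu$ be a finitely supported positive measure on $\mathcal X$, and let $x$ minimize $\sum_y\mu(y)d(\cdot,y)^2$ over $\mathcal X$. Then

$$w:=\sum_y\mu(y)\log_xy=0.\tag{3}$$

Indeed, the geodesic from $x$ to any $y\in\mathcal X$ is feasible, so the first variation formula gives $\langle w,\log_xy\rangle\le0$. Summing against $\mu$ yields $\|w\|^2\le0$.

Hence, if $x_t$ is such a barycenter of $\mu_t$, then $\mu_t(r_t):=\sum_y\mu_t(y)r_t(y)=0$, whichever gradient arrives. Several strategies can now be combined by adding their measures.

One of our two strategies protects the worst case. An *anchor* is a rule that produces a finitely supported probability measure $\nu_t$ on $\mathcal X$ before round $t$. It *has constant $\Lambda$* if

$$L(u)-\sum_t\nu_t(r_t)\le\Lambda\sqrt S\qquad\text{for all }u\in\mathcal X,\tag{4}$$

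for every sequence of points $x_t\in\mathcal X$ and vectors $g_t\in T_{x_t}\mathcal M$. The points $x_t$ need not be barycenters of $\nu_t$. This is why gradient descent on $\mathcal M$ does not supply such an anchor.

## 4 RSQUINT: convergence guarantees

**Assumptions and notations.** Each $\mathcal M_i$ is complete, of dimension $k_i$. Each $\mathcal X_i$ is compact and geodesically convex, with diameter at most $D_i>0$ and packing numbers $N_i$. Losses are *admissible* if they are differentiable and geodesically convex on $\mathcal X$, with $\|(\operatorname{grad}f_t)^i\|\le G_i$ there. The method knows $T$, $D_i$ and $G_i$. Put

$$\Gamma_i:=\log N_i(D_i/T)+3\log(2T).$$

On a Hadamard factor with curvature at least $\kappa_i$, Lemma 8 gives $\Gamma_i=O(k_i(\zeta_i+\log T))$.

Figure 1 shows the method. Its weights $W_t$ are the product-form weights of Koolen & van Erven (2015), after whose algorithm SQUINT it is named.

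> **Require:** $T$, $G$, $D$ and an anchor.
>
> Let $Y\subset\mathcal X$ be a maximal $(D/T)$-separated set. Set $J=\lceil\log_2T\rceil+1$, $\eta_j=2^{-j}/(GD)$ for $1\le j\le J$, $\varepsilon=GD/T$ and $W_0\equiv1$.
>
> **for** $t=1$ to $T$:
>
> 1. Obtain $\nu_t$ from the anchor.
> 2. Set $\mu_t=\nu_t+\frac{\varepsilon}{J|Y|}\sum_{y\in Y}\sum_{j}\eta_jW_{t-1}(y,j)\,\mathbf 1_y$.
> 3. Play $x_t\in\arg\min_{x\in\mathcal X}\sum_y\mu_t(y)d(x,y)^2$ and receive $g_t$.
> 4. Set $W_t(y,j)=W_{t-1}(y,j)\,(1+\eta_jr_t(y))$.

*Figure 1: RSQUINT on one factor, where $\mathbf 1_y$ is the unit mass at $y$. On a product, one copy runs on each factor and receives $g_t^i$.*

**Theorem 1 (Convergence of RSQUINT).** *There are anchors for which RSQUINT is a deterministic one-gradient method satisfying, for all admissible losses and all $u\in\mathcal X$,*

$$R_T(u)\le\sum_{i=1}^n\min\left\{\Lambda_i\sqrt{S_i}+\frac{G_iD_i}{T},\ \ 3\sqrt{\Gamma_iV_i(u^i)}+5G_iD_i\Gamma_i\right\}.\tag{5}$$

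*The constants can be taken as follows.*

*(a) On a hyperbolic or Euclidean factor of any dimension, $\Lambda_i=70D_i\sqrt{\zeta_i}$.*

*(b) On an arbitrary factor, $\Lambda_i=D_i+48\int_{D_i/(2T)}^{2D_i}\sqrt{\log N_i(\delta)}\,d\delta$. On a Hadamard factor with curvature at least $\kappa_i$, this is at most $100D_i\sqrt{k_i\zeta_i}$.*

*Alternatively, on arbitrary factors, let $y_t\in\mathcal X$ be the iterates of any other online method, and take $\nu_t^i=\mathbf 1_{y_t^i}$. Then*

$$R_T(u)\le\min\left\{\sum_t\big(f_t(y_t)-f_t(u)\big)+\sum_i\frac{G_iD_i}T,\ \ \sum_i\Big(3\sqrt{\Gamma_iV_i(u^i)}+5G_iD_i\Gamma_i\Big)\right\}.\tag{6}$$

*Proof.* See appendix A. ∎

If $y_t$ comes from RAMSGRAD, then (6) uses two gradients per round. The regret is then at most the actual regret of RAMSGRAD plus $O(1/T)$, and the new bound holds as well.

**Corollary 2 (Fast rates without tuning).** *Let $\lambda>0$ be unknown to the method.*

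*(i) If every $f_t$ is $\lambda$-strongly geodesically convex, then $R_T\le\sum_i\big(\frac{9G_i^2}{2\lambda}+5G_iD_i\big)\Gamma_i$.*

*(ii) If the $f_t$ are i.i.d. and their mean $F$ satisfies $F(x)-F(u)\ge\frac\lambda2d(x,u)^2$ on $\mathcal X$, then $\mathbb ER_T(u)\le\sum_i\big(\frac{18G_i^2}{\lambda}+10G_iD_i\big)\Gamma_i$.*

*Proof.* Let $Q=\sum_td(x_t,u)^2$, so that $\sum_iV_i(u^i)/G_i^2\le Q$. Appendix A proves the second bound of (5) for each $L_i(u^i)$ itself. By AM–GM, for every $a>0$,

$$\sum_iL_i(u^i)\le aQ+\sum_i\Big(\frac{9G_i^2}{4a}+5G_iD_i\Big)\Gamma_i .$$

In case (i), $R_T(u)\le\sum_iL_i(u^i)-\lambda Q/2$, and we take $a=\lambda/2$. In case (ii), $\lambda\,\mathbb EQ/2\le\mathbb ER_T(u)$, and we take $a=\lambda/4$. ∎

**The benefit of adaptivity.** In both cases the gradients can keep a constant norm, so that (2) is of order $\sqrt T$. In case (ii), no individual loss needs to be strongly convex. The minimum in (5) is also taken factor by factor, so rarely updated factors keep the benefit of sparsity.

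**The role of constant curvature.** Part (a) rests on a geometric fact, Lemma 6. In hyperbolic space, $\langle g,\log_xy\rangle$ is a Hilbert space inner product between a vector depending on $(x,g)$ and a vector depending on $y$. The product of their norms is $O(\|g\|D\sqrt\zeta)$ in every dimension. This factorization takes the place of the cosine inequality in the analysis of RAMSGRAD.

## 5 Lower bounds

In this section all factors are Hadamard, and losses are admissible with $G_i=2$.

**Theorem 3 (Metric entropy is necessary).** *Choose $\delta_i>0$ with $N_i(\delta_i)\ge16$, and put $H_i=\log N_i(\delta_i)$. Suppose $T\ge2k_iH_iD_i^2/\delta_i^2$ for all $i$. For every deterministic one-gradient method, there are admissible losses and $u\in\mathcal X$ such that $S_i=T$ for all $i$ and*

$$R_T(u)\ge\sum_i\left(\frac13\sqrt{H_iV_i(u^i)}+\frac{\delta_i}{24}\sqrt{\frac{H_iT}{k_i}}\right).$$

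*Proof.* See appendix B. ∎

For a hyperbolic ball of diameter $D$ and dimension $k\ge2$, and for $\delta\le D/16$, Lemma 8 gives $N(\delta)\ge16$ and $H\asymp k(\zeta+\log(D/\delta))$. Here and below, the implied constants are absolute.

- With $\delta=D/16$, we get $R_T\gtrsim D\sqrt{\zeta S}$ once $T\gtrsim k^2\zeta$.
- With $\delta=DT^{-1/4}/16$, we get $R_T(u)\gtrsim\sqrt{\Gamma V(u)}+DT^{1/4}$ once $\sqrt T\gtrsim k^2(\zeta+\log T)$.

On products of hyperbolic balls, the coefficients of both $\sqrt{S_i}$ and $\sqrt{V_i}$ in (5) are therefore optimal up to constants. The second remains optimal if an additive $o(T^{1/4})$ is allowed.

The next result shows that the factor $\sqrt k$ separating parts (a) and (b) of Theorem 1 is also necessary.

**Theorem 4 (The price of adaptivity in variable curvature).** *There is an absolute $c_0>0$ such that, for every $k\ge5$, some $k$-dimensional Hadamard manifold with curvature in $[-2,-1/2]$ contains a closed unit ball $\mathcal X$ with the following property. Suppose that, for each horizon $T$, a deterministic one-gradient method guarantees*

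$$R_T(u)\le A_T\big(\sqrt{V(u)}+1\big)$$

*for all admissible losses and all $u\in\mathcal X$, where $A_T=o(\sqrt T)$. Then for all large $T$, some admissible losses force $R_T\ge c_0\sqrt{kT}$.*

*Proof.* See appendix C. ∎

On this ball, projected gradient descent has regret $O(\sqrt T)$ with an absolute constant (Wang et al., 2023). The factor $\sqrt k$ is thus caused by asking for adaptivity. RSQUINT attains $A_T=O(k\log T)$ and $R_T=O(\sqrt{kT})$ there.

## 6 Related work

Sakai & Iiduka (2020) analyze a variant of RAMSGRAD with constant learning rates. Wang et al. (2023) prove $O(\sqrt{\zeta T})$ regret for Riemannian online gradient descent, and $O(\zeta\log T)$ when the strong convexity modulus is known. Wang & Shi (2026) survey the area. The factor $\zeta$ can be removed by implicit steps, which need more access to the losses (Roux et al., 2025), or by assuming horospherical convexity (Sahinoglu & Shahrampour, 2025).

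Closest to our method are Paris (2021), who plays barycenters of exponential weights under full information, and Hu et al. (2023), who aggregate experts by Fréchet means using $O(\log T)$ gradients per round. The quantity $V(u)$ is the intrinsic form of the variance in METAGRAD. Cutkosky (2020) obtains full-matrix and dimension-free bounds together in Euclidean space. Adding a baseline to a second-order strategy follows Sani et al. (2014) and Cutkosky (2019), and the anchor in part (b) uses the chaining of Cesa-Bianchi et al. (2017).

Lemma 6 uses the Hilbert embedding of $\log\cosh d$ (Faraut & Harzallah, 1974). Its estimate for complex powers of $\cosh d$ is in the spirit of the multiplier bounds of De Cannière & Haagerup (1985) and Steenstrup (2009).

Hamilton & Moitra (2021) introduced packing arguments for hyperbolic lower bounds. Criscitiello (2026) and Wu et al. (2026) showed that $\zeta$ is necessary for deterministic offline optimization in high dimension. The new content of Theorem 3 is its bound in terms of $V$, on every domain.

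## 7 Conclusion

Regret can adapt to gradient directions inside a Riemannian manifold without any choice of coordinates, at a rate governed by metric entropy. In hyperbolic space this costs only a constant factor in the worst case. In variable curvature it can cost $\sqrt k$, unless a second gradient is available. We leave open whether (5) can be attained in time polynomial in $k$ and $\zeta$, and our lower bounds do not cover randomized methods.

## References

- D. Azagra, J. Ferrera. Inf-convolution and regularization of convex functions on Riemannian manifolds of nonpositive curvature. *Rev. Mat. Complut.*, 2006.
- G. Bécigneul, O.-E. Ganea. Riemannian adaptive optimization methods. *ICLR*, 2019.
- N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.
- C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.
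- C. Criscitiello, N. Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. *COLT*, 2023.
- A. Cutkosky. Combining online learning guarantees. *COLT*, 2019.
- A. Cutkosky. Better full-matrix regret via parameter-free online learning. *NeurIPS*, 2020.
- J. De Cannière, U. Haagerup. Multipliers of the Fourier algebras of some simple Lie groups and their discrete subgroups. *Amer. J. Math.*, 1985.
- S. de Rooij, T. van Erven, P. Grünwald, W. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 2014.
- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- J. Faraut, K. Harzallah. Distances hilbertiennes invariantes sur un espace homogène. *Ann. Inst. Fourier*, 1974.
- L. Hamilton, A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. *NeurIPS*, 2021.
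- Z. Hu, G. Wang, J. Abernethy. Minimizing dynamic regret on geodesic metric spaces. *COLT*, 2023.
- W. Koolen, T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.
- Q. Paris. Online learning with exponential weights in metric spaces. arXiv:2103.14389, 2021.
- C. Roux, D. Martínez-Rubio, S. Pokutta. Implicit Riemannian optimism with applications to min-max problems. arXiv:2501.18381, 2025.
- E. Sahinoglu, S. Shahrampour. Online optimization on Hadamard manifolds: Curvature independent regret bounds on horospherically convex objectives. arXiv:2509.11236, 2025.
- H. Sakai, H. Iiduka. Riemannian adaptive optimization algorithm and its application to natural language processing. arXiv:2004.00897, 2020.
- A. Sani, G. Neu, A. Lazaric. Exploiting easy data in online optimization. *NeurIPS*, 2014.
- T. Steenstrup. Fourier multiplier norms of spherical functions on the generalized Lorentz groups. arXiv:0911.4977, 2009.
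- T. van Erven, W. Koolen. MetaGrad: Multiple learning rates in online learning. *NeurIPS*, 2016.
- X. Wang, G. Shi. Riemannian online learning. arXiv:2612.14508, 2026.
- X. Wang, Z. Tu, Y. Hong, Y. Wu, G. Shi. Online optimization over Riemannian manifolds. *JMLR*, 2023.
- W. Wu et al. Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184, 2026.
- H. Zhang, S. Sra. First-order methods for geodesically convex optimization. *COLT*, 2016.

## A Proof of Theorem 1

Fix a factor, drop its index and write $B=GD$. Then $|r_t|\le B$, so $|\eta_jr_t|\le1/2$ and all weights are positive. Moreover,

$$|r_t(u)-r_t(y)|\le\|g_t\|\,\varrho(u,y).\tag{7}$$

Let $\Psi_t$ be the average of $W_t(y,j)$ over all pairs $(y,j)$. By (3) and the weight update,

$$0=\mu_t(r_t)=\nu_t(r_t)+\varepsilon(\Psi_t-\Psi_{t-1}).$$

Summing over $t$ gives

$$\sum_t\nu_t(r_t)=\varepsilon(1-\Psi_T)\le\varepsilon .\tag{8}$$

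**First bound.** If the anchor has constant $\Lambda$, then (4) and (8) give $L(u)\le\Lambda\sqrt S+\varepsilon$. If instead $\nu_t=\mathbf 1_{y_t}$, then (8) reads $\sum_tr_t(y_t)\le\varepsilon$. Summing over the factors, and applying (1) in round $t$ with comparator $y_t$, gives the first bound in (6).

**Second bound.** For any anchor, the left side of (8) is at least $-TB$, so $\Psi_T\le1+T^2$. Since $J\le T$,

$$\log W_T(y,j)\le\log\big(J|Y|(1+T^2)\big)\le\Gamma .$$

The inequality $\log(1+z)\ge z-z^2$, valid for $z\ge-1/2$, now yields

$$L(y)\le\eta_jV(y)+\Gamma/\eta_j\qquad(y\in Y,\ 1\le j\le J).$$

Let $\eta_*=\sqrt{\Gamma/V(y)}$, possibly infinite. As $V(y)\le TB^2$ and $\Gamma>2$, we have $\eta_*\ge\eta_J$. If $\eta_*<\eta_1$, some $\eta_j$ lies in $[\eta_*/2,\eta_*]$ and gives $L(y)\le3\sqrt{\Gamma V(y)}$. Otherwise $\eta_1$ gives $L(y)\le\sqrt{\Gamma V(y)}+2B\Gamma$.

For $u\in\mathcal X$, choose $y\in Y$ with $\varrho(u,y)\le D/T$. By (7), $L(u)\le L(y)+B$ and $\sqrt{V(y)}\le\sqrt{V(u)}+B$. Using $\Gamma>2$ again,

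$$L(u)\le3\sqrt{\Gamma V(u)}+3B\sqrt\Gamma+2B\Gamma+B\le3\sqrt{\Gamma V(u)}+5B\Gamma .$$

By (1), it remains to construct anchors with the stated constants. For $u$ and $y$ as above, (7) also gives $L(u)\le L(y)+D\sqrt S$. It is therefore enough to prove (4) for comparators in $Y$, and then add $D$ to the constant.

**Lemma 5.** *Every factor has an anchor with the constant in part (b).*

*Proof.* For $0\le l\le J$, let $\delta_l=2^{J-l}D/T$ and let $Y_l$ be a maximal $\delta_l$-separated set, with $Y_J=Y$. Since $2D\le\delta_0<4D$, the set $Y_0$ is a single point. Build a tree with levels $Y_0,\dots,Y_J$ by giving each point of $Y_{l+1}$ a parent in $Y_l$ within $\delta_l$. Delete the nodes that have no descendant at level $J$. The leaves below a node of level $l$ lie within $2\delta_l$ of that node.

Each node outputs a probability measure on the leaves below it. A leaf outputs its unit mass. An inner node mixes the measures of its children using Lemma 7, the gain of a child with measure $\nu$ being $\nu(r_t)$. The root outputs $\nu_t$.

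A node of level $l$ has at most $N(\delta_{l+1})$ children. By (7), their gains in round $t$ lie in an interval of length $4\delta_l\|g_t\|$. Adding the bounds of Lemma 7 along the path from the root to $y\in Y$ gives

$$L(y)-\sum_t\nu_t(r_t)\le12\sqrt S\sum_{l=0}^{J-1}\delta_l\sqrt{\log N(\delta_{l+1})}\le48\sqrt S\int_{D/(2T)}^{2D}\sqrt{\log N(\delta)}\,d\delta .$$

The last step compares term $l$ with the integral over $[\delta_{l+1}/2,\delta_{l+1}]$.

On a Hadamard factor, $N(\delta)=1$ for $\delta\ge D$. Lemma 8 and Jensen's inequality then bound the integral by $D\sqrt{k(1+\log3+3\zeta/2)}\le2D\sqrt{k\zeta}$. ∎

Part (a) needs the following factorization.

**Lemma 6 (Factorization of the hyperbolic logarithm).** *Let $\mathcal X$ be a compact subset of a hyperbolic or Euclidean space, of diameter at most $D$, and let $Y\subset\mathcal X$ be finite. There are maps $z$ and $\psi$ into a real Hilbert space such that, for $x\in\mathcal X$, $g\in T_x\mathcal M$ and $y\in Y$,*

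$$-\langle g,\log_xy\rangle=\langle z(x,g),\psi(y)\rangle,\qquad\|z(x,g)\|\le\|g\|,\qquad\|\psi(y)\|\le23D\sqrt\zeta .$$

*Proof.* Let $\mathcal A$ be the set of pairs $(x,g)$ with $x\in\mathcal X$ and $\|g\|=1$. For bounded $K:\mathcal A\times Y\to\mathbb C$, let $\|K\|_*$ be the infimum of $\sup\|\alpha\|\cdot\sup\|\beta\|$ over all Hilbert space factorizations $K(a,y)=\langle\alpha(a),\beta(y)\rangle$.

Direct sums give the triangle inequality, and tensor products give $\|KK'\|_*\le\|K\|_*\|K'\|_*$. Also $\|K\|_\infty\le\|K\|_*\le\sqrt{|Y|}\,\|K\|_\infty$, so the norm is complete and the triangle inequality applies to the integrals below. A complex factorization of a real $K$ gives a real one on taking the real part of the inner product. By homogeneity in $g$, it suffices to show that $-\langle g,\log_xy\rangle$ has norm less than $23D\sqrt\zeta$.

Place the origin in $\mathcal X$. In the Euclidean case the function is $\langle g,x\rangle-\langle g,y\rangle$, of norm at most $2D$. Otherwise, rescale to curvature $-1$ and use the Klein model. With $d=d(x,y)$ and Euclidean dot products,

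$$c:=\cosh d=\frac{1-x\cdot y}{\sqrt{(1-|x|^2)(1-|y|^2)}} .$$

*Step 1: splitting off $d\coth d$.* The smooth map $\Phi(x)=\bigoplus_{j\ge1}x^{\otimes j}/\sqrt j$ satisfies $\langle\Phi(x),\Phi(y)\rangle=-\log(1-x\cdot y)$. Hence

$$\log c=\tfrac12\|\Phi(x)-\Phi(y)\|^2 .\tag{9}$$

Since $\Phi(0)=0$, we have $\|\Phi\|\le\ell:=\sqrt{2\log\cosh D}$ on $\mathcal X$. Expanding the square gives $\|\log c\|_*\le2\ell^2$. Letting $y\to x$ in (9) shows that $\|\Phi'(x)g\|=\|g\|$. Differentiating (9) in $x$ along $g$ gives

$$-\langle g,\log_xy\rangle=(d\coth d)\,\big\langle\Phi'(x)g,\ \Phi(x)-\Phi(y)\big\rangle .\tag{10}$$

The second factor on the right has norm at most $2\ell$.

*Step 2: complex powers.* Let $s=\frac12+\mathrm i\tau$ with $\tau\in\mathbb R$, and let $(s)_j$ be the rising factorial. The binomial series gives

$$c^{-s}=(1-|x|^2)^{s/2}(1-|y|^2)^{s/2}\sum_{j\ge0}\frac{(s)_j}{j!}\,\langle x^{\otimes j},y^{\otimes j}\rangle .$$

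By the product formula for $\cosh$,

$$\frac{|(s)_j|}{(1/2)_j}\le\prod_{l\ge0}\Big(1+\frac{\tau^2}{(l+1/2)^2}\Big)^{1/2}=\sqrt{\cosh\pi\tau}.$$

Factor the series by giving each side the weights $\sqrt{|(s)_j|/j!}$ and giving one side the phases. The vector attached to $x$ has squared norm at most

$$\sqrt{\cosh\pi\tau}\,(1-|x|^2)^{1/2}\sum_j\frac{(1/2)_j}{j!}|x|^{2j}=\sqrt{\cosh\pi\tau},$$

and likewise for $y$. Thus $\|c^{-s}\|_*\le\sqrt{\cosh\pi\tau}$.

*Step 3: resolvents.* Let $b>0$. The Fourier identity $\int_{\mathbb R}e^{-\mathrm i\tau v}\operatorname{sech}(\pi\tau)\,d\tau=\operatorname{sech}(v/2)$, taken at $v=\log(c/b)$, reads

$$\frac1{c+b}=\frac1{2\sqrt b}\int_{\mathbb R}\frac{b^{\mathrm i\tau}c^{-1/2-\mathrm i\tau}}{\cosh\pi\tau}\,d\tau .$$

Since $\int_{\mathbb R}(\cosh\pi\tau)^{-1/2}d\tau\le4\sqrt2/\pi<2$, Step 2 yields $\|1/(c+b)\|_*\le b^{-1/2}$.

*Step 4: the norm of $d\coth d$.* The substitution $b=(v+1/v)/2$ gives

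$$\int_1^\infty\frac{db}{(c+b)\sqrt{b^2-1}}=\int_1^\infty\frac{2\,dv}{(v+e^d)(v+e^{-d})}=\frac d{\sinh d}.$$

We also have

$$\int_1^\infty\frac{c\,db}{(c+b)b}=\log(1+c)=\log c+\int_0^1\frac{db}{c+b}.$$

With $\omega(b)=(b^2-1)^{-1/2}-b^{-1}\ge0$, these two identities combine to

$$d\coth d=\log c+\int_0^1\frac{db}{c+b}+\int_1^\infty\Big(1-\frac b{c+b}\Big)\omega(b)\,db .$$

Now $\int_1^\infty\omega(b)\,db=\log2$ and $\int_1^\infty b\,\omega(b)\,db=1$. Steps 1 and 3, with $\sqrt b\le b$ for $b\ge1$, give

$$\|d\coth d\|_*\le2\ell^2+2+\log2+1\le4D+4\le8\zeta .$$

Finally, $\ell^2\le2D\tanh D=2D^2/\zeta$. The function (10) therefore has norm at most $8\zeta\cdot2\ell\le16\sqrt2\,D\sqrt\zeta<23D\sqrt\zeta$. ∎

**The anchor for part (a).** Let $\mathcal K$ be the convex hull of $\psi(Y)$. Its diameter is at most $\Delta=46D\sqrt\zeta$. Write $z_t=z(x_t,g_t)$, start from any $w_1\in\mathcal K$, and set

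$$w_{t+1}=\Pi_{\mathcal K}(w_t+\alpha_tz_t),\qquad\alpha_t=\Delta\Big(2\sum_{s\le t}\|g_s\|^2\Big)^{-1/2},$$

skipping any initial rounds with zero gradient. Choose a probability measure $\nu_t$ on $Y$ with $\sum_y\nu_t(y)\psi(y)=w_t$. The projection is nonexpansive, so for $y\in Y$,

$$r_t(y)-\nu_t(r_t)=\langle z_t,\psi(y)-w_t\rangle\le\frac{\|w_t-\psi(y)\|^2-\|w_{t+1}-\psi(y)\|^2}{2\alpha_t}+\frac{\alpha_t}2\|g_t\|^2 .$$

As $\alpha_t$ is nonincreasing, the first terms sum to at most $\Delta^2/(2\alpha_T)=\Delta\sqrt{S/2}$. The second terms have the same bound, by $\sum_ta_t/\sqrt{a_1+\dots+a_t}\le2\sqrt{\sum_ta_t}$. The anchor thus has constant $\sqrt2\Delta+D\le70D\sqrt\zeta$. This completes the proof of Theorem 1. ∎

## B Proof of Theorem 3

Independently for each $i$, draw $u^i$ uniformly from a $\delta_i$-separated set of size $N_i(\delta_i)$. Put $\eta_i=\sqrt{2k_iH_i/T}/\delta_i$, so that $\eta_iD_i\le1$.

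Fix an orthonormal basis of every tangent space. In round $t$, report the value $0$. Independently across factors given $u$ and the past, draw $g_t^i$ among the $2k_i$ signed basis vectors $e$ at $x_t^i$, with probabilities

$$\frac1{2k_i}\big(1-\eta_i\langle e,\log_{x_t^i}u^i\rangle\big).$$

Call the resulting law $\mathbb P$. It has finite support.

Fix a factor and drop its index. Given $u$ and the past, terms that are odd in $e$ cancel, so

$$\mathbb E\,r_t(u)=\eta\,d(x_t,u)^2/k,\qquad\mathbb E\,r_t(u)^2=d(x_t,u)^2/k .\tag{11}$$

Let $\mathbb Q$ be the law in which the vectors of this factor are drawn uniformly, all other rules being unchanged. The chain rule, the inequality $\log(1+z)\le z$ and (11) give

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\eta\,\mathbb EL(u)=\eta^2\,\mathbb EV(u)=:I.$$

We claim that $I\ge H/4$. Suppose not, and let $\mathcal E_t$ be the event $d(x_t,u)\le\delta/2$. Under $\mathbb Q$, the comparator of this factor is independent of $x_t$, so $\mathbb Q(\mathcal E_t)\le e^{-H}$. The data processing inequality gives $I\ge H\,\mathbb P(\mathcal E_t)-\log2$. As $\log2\le H/4$, it follows that $\mathbb P(\mathcal E_t)\le1/2$ for every $t$. Then (11) gives $I\ge\eta^2T\delta^2/(8k)=H/4$, a contradiction.

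Consequently $\mathbb E[L(u)-\frac\eta2V(u)]=I/(2\eta)\ge H/(8\eta)$. After summing over the factors, some outcome satisfies

$$\sum_iL_i(u^i)\ge\sum_i\Big(\frac{\eta_i}2V_i(u^i)+\frac{H_i}{16\eta_i}+\frac{H_i}{16\eta_i}\Big)\ge\sum_i\Big(\sqrt{\frac{H_iV_i(u^i)}8}+\frac{\delta_i}{16\sqrt2}\sqrt{\frac{H_iT}{k_i}}\Big).$$

Lemma 9 realizes this outcome by admissible losses, with arbitrarily small error. The theorem follows because $\sqrt8<3$ and $16\sqrt2<24$. ∎

## C Proof of Theorem 4

We insert many small lenses into hyperbolic space, so that the directions from $m$ points $p_j$ to a comparator can be prescribed independently. We then force any adaptive method to visit each $p_j$.

**Step 1: one lens.** Take $p,u$ in the hyperbolic plane with $\cosh d(p,u)=4/3$. Let $z$ lie on their perpendicular bisector, at distance $r_0=1/500$ from their midpoint. In polar coordinates about $z$, consider the metric

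$$dr^2+\phi(r)^2d\vartheta^2,\qquad\phi=\sinh+s\chi,$$

where $\chi\ge0$ is a nonzero smooth function supported in $(2r_0,3r_0)$. The metric is changed only within $1/100$ of the midpoint.

Fix $s>0$ so small that the following hold.

- We have $\phi'>0$, and both $-\phi''/\phi$ and $(1-\phi'^2)/\phi^2$ lie in $[-2,-1/2]$.
- The new geodesic from $p$ to $u$ stays within hyperbolic distance $1/100$ of the old one, and makes an angle less than $\pi/2$ with it at $p$.

This angle is not zero. By Clairaut's relation, with $h=\sinh r_0$ and $R=d(z,p)$, the geodesic leaving $p$ in the old direction returns to radius $R$ exactly once. It does so after sweeping the angle

$$2\int_{r_0}^R\frac{h\,dr}{\phi\sqrt{\phi^2-h^2}} .$$

This is positive and strictly smaller than its value $\angle pzu<\pi$ at $s=0$, so that geodesic misses $u$.

The new $\log_pu$ therefore has a component of length $\beta>0$ normal to the old segment, where $\beta$ is an absolute constant. Reflecting the lens reverses this component.

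In dimension $k$ we use the same $\phi$, with $d\vartheta^2$ the round metric of the sphere. Planes through $z$ remain totally geodesic, and every sectional curvature lies between $-\phi''/\phi$ and $(1-\phi'^2)/\phi^2$. A lens can thus give $\log_pu$ any prescribed normal component of length $\beta$.

**Step 2: the manifold.** Let $m=\lfloor(k-3)/2\rfloor\ge k/6$. In the Klein model, split $\mathbb R^k=F\oplus E\oplus F'$ orthogonally, with $\dim F=m$, $\dim E=2$ and $\dim F'\ge m+1$. Take orthonormal bases $b_1,\dots,b_m$ of $F$ and $e,e'$ of $E$.

For $\sigma\in\{\pm e,\pm e'\}^m$, choose unit vectors $w_\sigma\in F'$ at pairwise Euclidean distance at least $1/4$. They exist because, by volume, the unit ball of $\mathbb R^m$ contains $4^m$ points at such distances, and these can be lifted to a hemisphere. Put $p_j=b_j/2$ and $u_\sigma=w_\sigma/2$, so that $\cosh d(p_j,u_\sigma)=4/3$.

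Call the segments $[p_j,u_\sigma]$, $[p_j,p_l]$, $[0,p_j]$ and $[0,u_\sigma]$ *marked*. The midpoint $(b_j+w_\sigma)/4$ of $[p_j,u_\sigma]$ is at Euclidean distance at least $1/32$ from every other marked segment. Indeed, on such a segment one of three things happens: the $b_j$-coordinate vanishes, the $F'$-component vanishes, or the $F'$-component lies on a ray $\mathbb R_+w_{\sigma'}$ with $\sigma'\ne\sigma$. Such a ray is at distance at least $|w_\sigma-w_{\sigma'}|/8$ from $w_\sigma/4$. Hyperbolic distances in the Klein model are at least the Euclidean ones.

On each $[p_j,u_\sigma]$, insert a lens that deflects in the direction $\sigma_j$. Since $1/32>2/100$, the lenses are disjoint, and each one misses all other marked segments and all other deflected geodesics. The resulting manifold is complete and simply connected, with curvature in $[-2,-1/2]$. Geodesics between two points are therefore unique, and they are the ones just described. Let $\mathcal X$ be the closed unit ball about $0$. It contains all $p_j$ and $u_\sigma$, and has diameter $2$.

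**Step 3: directions invisible to the $p_l$.** Choose a small ball $U_j$ about $p_j$ such that all segments $[x,p_l]$ with $x\in U_j$ miss the lenses. For each $x\in\mathcal X$, choose a Euclidean unit vector $a(x)\in E$ with $a(x)\cdot x=0$. Set $n_j(x)=\sqrt{1-|x|^2}\,a(x)$ on $U_j$, and $n_j(x)=0$ elsewhere.

For $x\in U_j$, the Klein metric gives $\langle n_j(x),v\rangle=a(x)\cdot v/\sqrt{1-|x|^2}$, and in particular $\|n_j(x)\|=1$. Moreover, $\log_xp_l$ is a multiple of $p_l-x$. Hence

$$\langle n_j(x),\log_xp_l\rangle=0\qquad\text{for all }x\in\mathcal X\text{ and all }j,l.\tag{12}$$

The $E$-component of $\log_xu_\sigma/\sqrt{1-|x|^2}$ is smooth in $x$ and equals $\beta\sigma_j$ at $p_j$. There is therefore a constant $C$, independent of $T$, with

$$\big|\langle n_j(x),\log_xu_\sigma\rangle-\beta\,a(x)\cdot\sigma_j\big|\le C\,d(x,p_j)\qquad\text{on }\mathcal X.\tag{13}$$

Outside $U_j$, this holds because $d(x,p_j)$ is bounded below.

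**Step 4: forcing the visits.** We may assume $A_T\ge1$. Put $\theta=(A_T/\sqrt T)^{1/(m+1)}$, which tends to $0$, and let $\epsilon_j=\theta^{m+1-j}/\sqrt T$ for $1\le j\le m$, with $\epsilon_0=0$.

Play $m$ phases of $T'=\lfloor T/m\rfloor$ rounds, followed by zero gradients. In phase $j$, report the value $0$ and the vector

$$g_t=-\tfrac12\xi_t\,n_j(x_t)-\epsilon_j\log_{x_t}p_j,$$

where the $\xi_t$ are independent uniform signs. For large $T$ we have $\theta\le1$ and $\|g_t\|\le1$.

By Lemma 9, the assumed guarantee implies $L(u)\le A_T(\sqrt{V(u)}+1)$ for every sequence of vectors of norm at most $1$. Apply this with $u=p_j$ to the sequence stopped after phase $j$ and padded with zeros.

By (12), $r_t(p_j)=\epsilon_jd(x_t,p_j)^2$ in phase $j$, and $|r_t(p_j)|\le4\epsilon_{j-1}$ before it. Let $Q_j$ be the sum of $d(x_t,p_j)^2$ over phase $j$. We obtain

$$\epsilon_jQ_j-4T\epsilon_{j-1}\le A_T\big(4\epsilon_j\sqrt T+1\big).$$

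So, for every choice of signs,

$$Q_j\le(4\theta+4\theta^{m+1}+\theta^j)\,T\le9\theta T.\tag{14}$$

**Step 5: the regret.** Let $Z_j\in E$ be the sum of $\xi_ta(x_t)$ over phase $j$. Then

$$L(u_\sigma)\ge\frac\beta2\sum_jZ_j\cdot\sigma_j+\frac12M_\sigma-4\theta\sqrt T,$$

where $M_\sigma$ is the sum over all phases of $\xi_t$ times the difference inside (13), evaluated at $x_t$. That difference is determined before $\xi_t$ is drawn. Hence (14) gives $\mathbb EM_\sigma^2\le9mC^2\theta T$. There are finitely many $\sigma$, so $\mathbb E\max_\sigma|M_\sigma|=o(\sqrt T)$.

Each $Z_j$ is a martingale sum with unit increments, so $\mathbb E|Z_j|^2=T'$. For fixed $Z$ and a unit vector $a$, we have $\mathbb E_\xi|Z+\xi a|^4\le|Z|^4+6|Z|^2+1$. By induction, $\mathbb E|Z_j|^4\le3T'^2$. Hölder's inequality then gives $\mathbb E|Z_j|\ge\sqrt{T'/3}$.

Finally, $\max_{\sigma_j}Z_j\cdot\sigma_j\ge|Z_j|/\sqrt2$, and so

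$$\mathbb E\max_\sigma L(u_\sigma)\ge\frac{\beta m\sqrt{T'}}{2\sqrt6}-o(\sqrt T)\ge\frac\beta{12}\sqrt{kT}-o(\sqrt T).$$

Fix signs and a $\sigma$ that attain at least this value, and apply Lemma 9. This proves the theorem with $c_0=\beta/13$. ∎

## D Useful lemmas

The first lemma is the ADAHEDGE analysis of de Rooij et al. (2014), included for completeness.

**Lemma 7.** *There is an online rule choosing distributions $\pi_t$ on $K$ experts with the following property. If the entries of the gain vector $a_t$ lie in an interval of length $s_t$, then*

$$\max_j\sum_ta_{t,j}-\sum_t\pi_t\cdot a_t\le3\sqrt{\log K\textstyle\sum_ts_t^2}.$$

*Proof.* Assume $K\ge2$. Let $M_\lambda(A)=\lambda\log\big(\frac1K\sum_je^{A_j/\lambda}\big)$, with $M_0(A)=\max_jA_j$. This is nonincreasing in $\lambda$ and at least $\max_jA_j-\lambda\log K$.

Put $A_t=\sum_{s\le t}a_s$ and $E_0=0$. In round $t$, set $\lambda_t=E_{t-1}/\log K$ and $\pi_t\propto e^{A_{t-1}/\lambda_t}$, taking $\pi_t$ uniform on the leaders if $\lambda_t=0$. Then set $E_t=E_{t-1}+e_t$, where

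$$e_t=M_{\lambda_t}(A_t)-M_{\lambda_t}(A_{t-1})-\pi_t\cdot a_t\in[0,s_t].$$

As $\lambda_t$ is nondecreasing, summation gives $M_{\lambda_T}(A_T)\le\sum_t\pi_t\cdot a_t+E_T$. The regret is thus at most $2E_T$. Hoeffding's lemma gives $\lambda_te_t\le s_t^2/8$, so

$$E_T^2=\sum_t(2E_{t-1}e_t+e_t^2)\le\big(1+\tfrac14\log K\big)\sum_ts_t^2 .$$

The claim follows from $4+\log K\le9\log K$. ∎

**Lemma 8 (Packing numbers).** *In a $k$-dimensional Hadamard manifold with curvature at least $\kappa$,*

$$\log N(\delta)\le k\big(\log(3D/\delta)+\tfrac32\zeta\big)\qquad(0<\delta\le D).$$

*For a ball of diameter $D$ in constant curvature $\kappa$,*

$$\log N(\delta)\ge k\log\frac D{4\delta}+\frac{(k-1)D\sqrt{|\kappa|}}4\qquad(0<\delta\le D/4).$$

*Proof.* Let $q=\sqrt{|\kappa|}$ and $v(R)=\int_0^R(\sinh(qs)/q)^{k-1}ds$, read as a limit when $q=0$.

The balls of radius $\delta/2$ about the points of a $\delta$-separated set are disjoint. They all lie within $D+\delta/2$ of the center of the one with least volume. The Bishop–Gromov inequality and $s\le\sinh s\le se^s$ give

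$$N(\delta)\le\frac{v(D+\delta/2)}{v(\delta/2)}\le(3D/\delta)^ke^{3kqD/2}.$$

The first bound follows from $qD\le\zeta$.

In constant curvature, covering the ball gives $N(\delta)\ge v(D/2)/v(\delta)$. Since $\sinh(s)/s$ increases, $v(D/4)\ge(D/(4\delta))^kv(\delta)$. Since $\sinh(s+s')\ge e^{s'}\sinh s$, we have $v(D/2)\ge e^{(k-1)qD/4}v(D/4)$. ∎

The last lemma is a differentiable version of the sharpness of first-order supports due to Criscitiello & Boumal (2023, Proposition 35). It uses the following fact about Moreau envelopes (Azagra & Ferrera, 2006; see also Criscitiello & Boumal, 2023, Lemma 10). If $h$ is convex and $G$-Lipschitz on a Hadamard manifold and $\lambda>0$, then $y\mapsto\min_z\{h(z)+d(y,z)^2/(2\lambda)\}$ is convex, $C^1$ and $G$-Lipschitz.

**Lemma 9 (Realizing a gradient sequence).** *Let all factors be Hadamard. Feed a deterministic one-gradient method the values $0$ and vectors $g_t$ with $\|g_t^i\|\le1$. For every $u\in\mathcal X$ and $\epsilon>0$, there are admissible losses, with $G_i=2$, that produce the same run and satisfy $R_T(u)\ge\sum_iL_i(u^i)-\epsilon$.*

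*Proof.* We take each $f_t$ to be a sum of functions of single factors, plus a constant making $f_t(x_t)=0$. It suffices to treat one round and one factor, with data $x,g,u$.

For $\lambda>0$, put $x'=\exp_x(-\lambda g)$ and $g'=\lambda^{-1}\log_{x'}x$, so that $\|g'\|=\|g\|$. Let $\gamma$ be a complete unit-speed geodesic with $\gamma(0)=x'$ and $\gamma(\ell)=u$, where $\ell=d(x',u)$. Write $g'=a\dot\gamma(0)+b$ with $b\perp\dot\gamma(0)$. Let $w=\gamma(-\ell-1)$ if $a\ge0$, and $w=\gamma(\ell+1)$ otherwise. Define

$$h=|a|\,d(\cdot,w)+\|b\|\,d(\cdot,\gamma(\mathbb R)).$$

This function is convex and $\sqrt2$-Lipschitz. Its derivative at $x'$ in a direction $v$ is $a\langle\dot\gamma(0),v\rangle+\|b\|\|v^\perp\|\ge\langle g',v\rangle$, so $g'$ is a subgradient there. Also $h(u)-h(x')=a\ell=\langle g',\log_{x'}u\rangle$.

Let $f$ be the Moreau envelope of $h$ with parameter $\lambda$. Since $\lambda^{-1}\log_{x'}x\in\partial h(x')$, the minimum defining $f(x)$ is attained at $x'$. Hence $\operatorname{grad}f(x)=-\lambda^{-1}\log_xx'=g$, and

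$$f(x)-f(u)\ge h(x')-h(u)=-\langle g',\log_{x'}u\rangle .$$

The right-hand side tends to $-\langle g,\log_xu\rangle$ as $\lambda\to0$. ∎
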